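\documentclass[11pt]{article}

\usepackage{natbib,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pcf}{\mathrm{pcf}}
\newcommand{\pen}{\mathrm{pen}}

\title{A short proof of consistency and sparsity for the sparse group Lasso estimator of a marked point process intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\paragraph{Short title.} A short proof for the sparse group Lasso

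\paragraph{Data availability statement.} This work uses no data.

\begin{abstract}
In this paper, we give a short proof of the theorem of Artis, Choiruddin, Coeurjolly and Letu\'e on the sparse group Lasso for marked point processes. With $p$ parameters and $\mu$ expected points, it states that the estimator converges at rate $\sqrt{p/\mu}$ and, with probability tending to one, sets all inactive coefficients to zero. We bound the penalized composite likelihood once, on the whole parameter space, by an elementary inequality for the exponential. This gives existence and the rate, and one partial derivative at the maximizer then gives sparsity. The only probabilistic input is one variance. The argument also relaxes $p^4/\mu\to0$ to $p^2/\mu\to0$ and lowers the required penalty on inactive coefficients by a factor $\sqrt p$. The original assumption on the pair correlation function is read with an absolute value, as in earlier work; an example shows that the theorem is false without it.
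\end{abstract}

\noindent{\bf keywords:} spatial statistics; composite likelihood; sparse group Lasso; variable selection; self-concordance.

\section{Introduction}

The Poisson likelihood has long been used to fit the intensity of point patterns that are not Poisson, because its score remains centered whatever the dependence between points \citep{waagepetersen2007}. Penalties were added as spatial covariates became more numerous \citep{ccl2018}. Recently, in a study of bank locations in France, \citet{accl} combined this likelihood with the sparse group Lasso of \citet{simon2013}. Their Theorem~1 asserts that the resulting estimator is consistent and discards the non informative covariates. It allows dependent points of several types, a diverging number of parameters and random regularization parameters.

Their proof controls the score and the Hessian throughout a shrinking neighbourhood of the true parameter. Is this local analysis needed? Can both conclusions be read from a single bound? Which assumptions then remain? We answer these questions with a proof in which no neighbourhood is chosen and no remainder term is estimated.

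\section{Literature review and research questions}

The usual proof scheme goes back to \citet{fanli2001}. One expands the likelihood to show that the criterion is smaller on a sphere than at its center, and then expands the score to find the signs of partial derivatives inside the ball. \citet{ccl2018,ccl2023} and \citet{cbc2023} develop this scheme for point processes. The last of these papers is the direct model for \citet{accl}, whose proof is the only one we know for the present theorem. For stationary time series, \citet{poignard2020} studies the adaptive sparse group Lasso through a third-order expansion and a reduction to a sphere by convexity.

A second line of work is non asymptotic. \citet{huangzhang2012} treat weighted $\ell_1$ penalties for general convex losses. \citet[Propositions~1--2]{bach2010} shows that generalized self-concordance yields global bounds on a smooth convex function, and that a small gradient then forces the existence of a nearby minimizer. Our consistency argument is an elementary instance of his idea. The scalar inequality we use is the exponential case of \citet[Lemma~8]{abeille2021}; we prove it directly. Reading zeros from the optimality condition at the estimator is also a known device, see \citet{zou2006}. Finally, we bound the penalty and the variance of the score essentially as \citet{accl} do.

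Our contribution is to arrange these ingredients so that the work done for consistency already contains what sparsity needs. The {\bf first question} is thus whether the local analysis can be removed from both parts of the theorem. The {\bf second question} is whether this costs any generality.

\section{Methodologies}

We measure the error by the $L^2$ norm of the difference of log-intensities, and we separate the argument into two parts.
\begin{itemize}
\item[(a)] \textit{A deterministic bound.} One number $r$ collects the score at the true parameter and the penalties on active coefficients. If $\sqrt p\,r$ is small, the estimation error is at most a constant times $r$, and so is the Lasso weight of every selected covariate.
\item[(b)] \textit{A variance computation.} The Campbell formulas give $r=O_\P(\sqrt{p/\mu})$.
\end{itemize}

Section~\ref{sec:model} sets the notation. Section~\ref{sec:parametric} defines the estimator and states~(a), and Section~\ref{sec:results} compares the outcome with the original result. Appendix~\ref{app:prop} proves~(a). Appendix~\ref{app:convergence} proves~(b) and deduces the main result, Theorem~\ref{thm}.

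\section{Spatial point processes and second-order considerations}\label{sec:model}

\subsection{Background and notation}

Let $\bX_1,\dots,\bX_M$ be point processes observed in a bounded domain $W$ of a Euclidean space, and let $\mathcal M=\{1,\dots,M\}$. We write $\bY$ for the set of marked points $y=(x,i)$ with $x\in\bX_i\cap W$. All integrals are over $W\times\mathcal M$, and $\dd y$ is the product of the Lebesgue and counting measures. The Euclidean norm is $\|\cdot\|$.

\subsection{First and second-order characteristics}

Let $\rho$ be the intensity of $\bY$ and $\pcf$ its pair correlation function. Set
\[
\mu=\int\rho(y)\,\dd y\in(0,\infty),\qquad
V=\iint\rho(y)\rho(y')\,|\pcf(y,y')-1|\,\dd y\,\dd y' .
\]
For bounded measurable $f$ and finite $V$, the Campbell formulas \citep{mw2003} state that $\sum_{y\in\bY}f(y)$ has mean $\int f(y)\rho(y)\,\dd y$ and variance
\[
\int f(y)^2\rho(y)\,\dd y+\iint f(y)f(y')\rho(y)\rho(y')\{\pcf(y,y')-1\}\,\dd y\,\dd y' .
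\]
In particular,
\begin{equation}\label{eq:campbell}
\Var\sum_{y\in\bY}f(y)\le(\mu+V)\sup|f|^2 .
\end{equation}
The proof uses no other fact about point processes.

\section{Parametric intensity estimation}\label{sec:parametric}

In the model of \citet{accl}, type $i$ has intensity $d(x)\exp\{\bbeta_i^\top\bz_i(x)\}$, where $d$ is a known baseline. Stack the $\bbeta_i$ into $\bbeta\in\R^p$. For $y=(x,i)$, let $\bz(y)=\{z_l(y)\}_{l\le p}$ have $\bz_i(x)$ as its $i$th block and zeros elsewhere. The model becomes
\[
\rho(y;\bbeta)=d(x)\exp\{\bbeta^\top\bz(y)\},\qquad \rho=\rho(\cdot\,;\bbeta^\star).
\]
Given a partition $\mathcal G_1,\dots,\mathcal G_G$ of $\{1,\dots,p\}$, write $\bbeta^g=(\beta_l)_{l\in\mathcal G_g}$. The estimator maximizes $Q(\bbeta)=\mu^{-1}\ell(\bbeta)-\pen(\bbeta)$ over $\R^p$, where
\[
\ell(\bbeta)=\sum_{y\in\bY}\log\rho(y;\bbeta)-\int\rho(y;\bbeta)\,\dd y,
\qquad
\pen(\bbeta)=\sum_{g=1}^G\lambda^g\|\bbeta^g\|+\sum_{l=1}^p\lambda_l|\beta_l| .
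\]
The weights $\lambda^g,\lambda_l\in[0,\infty)$ may depend on the data in any way. Let
\[
I_0=\{l:\beta_l^\star=0\},\qquad I_1=\{l:\beta^\star_l\ne0\},\qquad \Gamma_1=\{g:\mathcal G_g\cap I_1\neq\emptyset\}.
\]

We work with the probability measure $\nu(\dd y)=\mu^{-1}\rho(y)\,\dd y$. The normalized score and curvature at $\bbeta^\star$ are
\begin{align*}
\bS&=\mu^{-1}\ell^{(1)}(\bbeta^\star)=\mu^{-1}\sum_{y\in\bY}\bz(y)-\int\bz\,\dd\nu,\\
s(\bk)^2&=\mu^{-1}\bk^\top\{-\ell^{(2)}(\bbeta^\star)\}\bk=\int(\bk^\top\bz)^2\,\dd\nu,\qquad s(\bk)\ge0 .
\end{align*}
We assume that the covariates are bounded and that the curvature is bounded below. One constant $\kappa\ge1$ records both facts:
\begin{equation}\label{eq:kappa}
|z_l(y)|\le\kappa\quad\text{for all }l,y,
\qquad\qquad
\|\bk\|\le\kappa\,s(\bk)\quad\text{for all }\bk\in\R^p .
\end{equation}
Finally, let
\[
r=\|\bS\|+\Big(\sum_{l\in I_1}\lambda_l^2\Big)^{1/2}+\Big\{\sum_{g\in\Gamma_1}(\lambda^g)^2\Big\}^{1/2}.
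\]
Almost surely, $\bY$ is finite and contained in $\{\rho>0\}$, so that $Q$ is finite and continuous. The next statement holds for each such realization.

\begin{proposition}\label{prop}
Assume~\eqref{eq:kappa} and $3\kappa^3\sqrt p\,r\le1$. Then $Q$ has a unique maximizer $\hat\bbeta$, and
\begin{enumerate}[(i)]
\item $\|\hat\bbeta-\bbeta^\star\|\le3\kappa^2r$;
\item $\hat\beta_l=0$ for every $l$ such that $\lambda_l>7\kappa^2r$.
\end{enumerate}
\end{proposition}

\section{Results and discussion}\label{sec:results}

Inserting $r=O_\P(\sqrt{p/\mu})$ in Proposition~\ref{prop} gives both conclusions of \citet[Theorem~1]{accl}, namely $\|\hat\bbeta-\bbeta^\star\|=O_\P(\sqrt{p/\mu})$ and $\P(\hat\bbeta_{I_0}=0)\to1$.

Let us compare the proofs. The original one estimates three quantities: the score at $\bbeta^\star$, the score at nearby parameters, and the variation of the Hessian. It then expands the likelihood on a sphere and analyses signs of derivatives in a ball. Of these five steps we keep only the first. The other four are replaced by the inequality~\eqref{eq:main} and the equation~\eqref{eq:foc}. Because these hold realization by realization, the randomness of $\hat\bbeta$ and of the weights needs no attention, and all inactive coordinates are handled on one event.

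No generality is lost, as Table~\ref{tab} shows. The gain of $\sqrt p$ in the last row comes from bounding $\int|\bk^\top\bz|\,\dd\nu$ by $s(\bk)$, which the consistency step has already controlled, instead of by $\|\bk\|\sup\|\bz\|$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
 & \citet{accl} & Theorem~\ref{thm}\\
\hline
Dimension & $p^4/\mu\to0$ & $p^2/\mu\to0$\\
Moment conditions & near $\bbeta^\star$ & at $\bbeta^\star$ only\\
Size of the active weights & $o_\P(\sqrt{p/\mu})$ & $O_\P(\sqrt{p/\mu})$\\
$\min_{l\in I_0}\lambda_l$ must dominate & $p/\sqrt\mu$ & $\sqrt{p/\mu}$\\
\hline
\end{tabular}
\caption{Assumptions of the two statements. Appendix~\ref{app:convergence} gives the details, including the reading of the condition on the pair correlation function.}
\label{tab}
\end{table}

\section{Conclusion}

For a log-linear intensity, consistency and sparsity of the sparse group Lasso follow from one global inequality, one first-order condition and one variance. Two directions are left aside. First, our bound on $\|\bS\|$ uses second moments only, and one would like to allow larger $p$ for processes with good concentration properties. Second, the proof relies on bounded covariates, as does the original statement, and it would be useful to weaken this to a moment assumption.

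\appendix

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

\begin{proof}
We use the inequality
\begin{equation}\label{eq:scalar}
e^t-1-t\ge\frac{t^2}{2+|t|},\qquad t\in\R .
\end{equation}
For $t\ge0$, the left side is at least $t^2/2$. For $t=-u<0$, it rearranges to $(2-u)e^u\le2+u$, which is clear from $(2-u)e^u=\sum_{j\ge0}(2-j)u^j/j!$.

\medskip\noindent
(i) Let $\bk\in\R^p$, $h=\bk^\top\bz$ and $s=s(\bk)$. By~\eqref{eq:kappa}, $|h|\le\kappa\sqrt p\,\|\bk\|\le\kappa^2\sqrt p\,s$. Since $\rho(\cdot\,;\bbeta^\star+\bk)=\rho\,e^h$,
\begin{equation}\label{eq:exact}
\mu^{-1}\{\ell(\bbeta^\star+\bk)-\ell(\bbeta^\star)\}=\bk^\top\bS-\int(e^h-1-h)\,\dd\nu .
\end{equation}
The inactive terms of the penalty vanish at $\bbeta^\star$, so the triangle and Cauchy--Schwarz inequalities give
\[
\bk^\top\bS+\pen(\bbeta^\star)-\pen(\bbeta^\star+\bk)
\le\bk^\top\bS+\sum_{l\in I_1}\lambda_l|k_l|+\sum_{g\in\Gamma_1}\lambda^g\|\bk^g\|
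\le r\|\bk\|\le\kappa rs .
\]
With~\eqref{eq:scalar} and~\eqref{eq:exact}, we obtain for every $\bk\in\R^p$
\begin{equation}\label{eq:main}
Q(\bbeta^\star+\bk)-Q(\bbeta^\star)\le\kappa rs-\frac{s^2}{2+\kappa^2\sqrt p\,s}.
\end{equation}
If the left side is non negative, then $s\le\kappa r(2+\kappa^2\sqrt p\,s)\le2\kappa r+s/3$, and therefore
\begin{equation}\label{eq:bounds}
s\le3\kappa r,\qquad\|\bk\|\le3\kappa^2r,\qquad|h|\le3\kappa^3\sqrt p\,r\le1 .
\end{equation}
Thus the non empty closed set $\{Q\ge Q(\bbeta^\star)\}$ is bounded, $Q$ has a maximizer $\hat\bbeta$, and~\eqref{eq:bounds} holds for $\bk=\hat\bbeta-\bbeta^\star$. The maximizer is unique because $\pen$ is convex and, by~\eqref{eq:kappa}, $\bk\mapsto\int e^{h}\,\dd\nu$ is strictly convex.

\medskip\noindent
(ii) Take $\bk=\hat\bbeta-\bbeta^\star$ and suppose that $\hat\beta_l\ne0$, with $l\in\mathcal G_g$. Then $\partial Q/\partial\beta_l$ exists at $\hat\bbeta$ and vanishes. By~\eqref{eq:exact}, this reads
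\begin{equation}\label{eq:foc}
\mathrm{sign}(\hat\beta_l)\bigg(\lambda_l+\lambda^g\frac{|\hat\beta_l|}{\|\hat\bbeta^g\|}\bigg)=S_l-\int z_l\,(e^h-1)\,\dd\nu .
\end{equation}
As $|h|\le1$, we have $|e^h-1|\le2|h|$. As $\nu$ is a probability measure, $\int|h|\,\dd\nu\le s$. Hence $\lambda_l\le r+2\kappa s\le7\kappa^2r$ by~\eqref{eq:bounds}.
\end{proof}

\section{Asymptotic result}\label{app:convergence}

All the objects above may now depend on an index $n\to\infty$, which covers both infill and increasing domain asymptotics. A minimum of weights over an empty set is $\infty$, and a maximum is $0$. We consider the following conditions.
\begin{enumerate}[label=($\mathcal C$.\arabic*)]
\item $\mu\to\infty$. \label{C1}
\item $p^2/\mu\to0$, \eqref{eq:kappa} holds with $\kappa$ independent of $n$, and $V=O(\mu)$. \label{C2}
\item $\sum_{l\in I_1}\lambda_l^2+\sum_{g\in\Gamma_1}(\lambda^g)^2=O_\P(p/\mu)$. \label{C3}
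\item $(\min_{l\in I_0}\lambda_l)^{-1}\sqrt{p/\mu}=o_\P(1)$. \label{C4}
\end{enumerate}

Each follows from the condition with the same number in \citet{accl}. The first is identical. Their third condition, once squared, says that
\[
\#I_1\max_{l\in I_1}\lambda_l^2+\Big(\sum_{g\in\Gamma_1}\#\mathcal G_g\Big)\max_{g\in\Gamma_1}(\lambda^g)^2=o_\P(p/\mu),
\]
and the left side dominates that of~\ref{C3}. Their fourth is~\ref{C4} with $p^2$ in place of $p$. Their second contains $p^4/\mu\to0$, the uniform bound on the covariates, the uniform lower bound on the curvature and the bound on the pair correlation function.

Two points of that second condition must be read as in the earlier papers it extends. The infimum defining the curvature bound is over unit vectors, as in \citet[condition~($\mathcal C$.4)]{cbc2023}; otherwise it is zero. The factor printed as $[g(y,y')-1]$ is taken to be $|\pcf(y,y')-1|$, as in \citet[condition~($\mathcal C$.4)]{ccl2023}. This changes nothing when $\pcf-1$ has constant sign, and Remark~\ref{rem} shows that the signed version is not sufficient in general. The last sentence of Theorem~\ref{thm} covers any other reading that yields the score bound from which the original proof starts.

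\begin{lemma}\label{lem}
Under~\ref{C2}--\ref{C3}, $r=O_\P(\sqrt{p/\mu})$.
\end{lemma}

\begin{proof}
Each $S_l$ is centered, so~\eqref{eq:campbell} gives $\E\|\bS\|^2\le p\kappa^2(\mu+V)/\mu^2=O(p/\mu)$. Apply Markov's inequality to $\|\bS\|^2$, and~\ref{C3} to the two other terms of $r$.
\end{proof}

\begin{theorem}\label{thm}
Under~\ref{C1}--\ref{C3}, $Q$ has a unique maximizer $\hat\bbeta$ with probability tending to one. However $\hat\bbeta$ is defined on the complementary event,
\begin{enumerate}[(i)]
\item $\|\hat\bbeta-\bbeta^\star\|=O_\P(\sqrt{p/\mu})$;
\item if~\ref{C4} also holds, $\P(\hat\beta_l=0\text{ for all }l\in I_0)\to1$.
\end{enumerate}
The same is true if $V=O(\mu)$ is replaced by $\|\ell^{(1)}(\bbeta^\star)\|=O_\P(\sqrt{p\mu})$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem}, $\sqrt p\,r=O_\P(p/\sqrt\mu)=o_\P(1)$. So Proposition~\ref{prop} applies with probability tending to one, which gives existence, uniqueness and~(i). By Lemma~\ref{lem} and~\ref{C4}, $\P(\min_{l\in I_0}\lambda_l>7\kappa^2r)\to1$, which gives~(ii). The bound on $V$ served only to obtain $\|\bS\|=O_\P(\sqrt{p/\mu})$, whence the last assertion.
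\end{proof}

\begin{remark}\label{rem}
The following example, which plays no part in the proof, shows why the absolute value in $V$ is needed. Take $M=p=2$, $W=[0,n]\times[0,1]$, $d=1$, one intercept per type, $\lambda^g=0$ and $\lambda_1=\lambda_2=n^{-1/4}$. Let $\varepsilon$ be uniform on $\{-1,1\}$. Given $\varepsilon$, let $\bX_1,\bX_2$ be independent Poisson processes with intensities $\Lambda_i=1+(-1)^i\varepsilon/2$. Then $\bbeta^\star=0$, $\mu=2n$, and $\pcf-1=(-1)^{i+j}/4$ between types $i$ and $j$. The signed integral is
\[
\iint\rho(y;\bbeta)\rho(y';\bbeta)\{\pcf(y,y')-1\}\,\dd y\,\dd y'=\frac{n^2}{4}\big(e^{\beta_1}-e^{\beta_2}\big)^2,
\]
which is $O(\mu)$ whenever $\|\bbeta\|=O(\sqrt{p/\mu})$. For such $\bbeta$, the total intensity is also $O(\mu)$. The covariates are bounded, $s(\bk)^2=\|\bk\|^2/2$, $I_1=\emptyset$ and $\lambda_l\sqrt\mu\to\infty$, so the other conditions of \citet{accl} hold as well. However, if $N_i$ denotes the number of points of type $i$ in $W$,
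\[
Q(\bbeta)=\sum_{i=1}^2\Big(\frac{N_i\beta_i-ne^{\beta_i}}{2n}-n^{-1/4}|\beta_i|\Big),
\]
and its maximizer satisfies $|e^{\hat\beta_i}-N_i/n|\le2n^{-1/4}$. Hence $\hat\beta_i$ converges in probability to $\log\Lambda_i\in\{\log(1/2),\log(3/2)\}$, and both conclusions fail.
\end{remark}

\end{document}
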